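# The Optimal Dimension-Free Convergence Order of Scenario Methods in Stochastic Two-Stage Optimization with Independent Right-Hand Side Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how good a first stage decision can be obtained from $K$ scenarios when the right-hand side of a two-stage problem depends on an unrestricted number of independent random parameters. Let their common distribution function $F$ be arbitrary with finite mean, and let $\omega_F$ be the modulus of continuity of $s\mapsto F^{-1}(1/(1+e^{-s}))$. For fixed first stage dimension and unit Lipschitz constants, the best worst-case expected excess cost is $K^{-1/2}\min\{1,\omega_F(K^{-1/2})\}$, up to powers of $\log K$. Monte Carlo sampling attains this rate for every jointly convex Lipschitz cost, with no growth or nondegeneracy condition. The lower bound holds for every method, adaptive or randomized, that sees the problem only through $K$ scenario problems. Deterministic methods of this kind, including sparse grids, have no positive order uniformly in the dimension. The main tool is a dimension-free variance inequality for product measures that may have atoms and gaps. The upper bound extends to stagewise independent multistage problems with Lipschitz value functions.

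**Keywords:** Convergence Analysis, Stochastic Optimization, Scenario Generation, Inverse Transformation, Variance Inequality

## 1. Introduction

In a two-stage model a plan is fixed before the data are known and is corrected afterwards. A distributor, for example, stocks its warehouses, observes the demand at many shops, and then pays for shipments and shortages. The demands are numerous, and their distributions may be skewed, multimodal or integer valued. The linear model is

$$
\min_{x\in X} z(x)=\mathbb E f(x,\xi),\qquad f(x,\xi)=c^Tx+\min\{q^Ty: Qy=b+B\xi+Tx,\ y\ge0\}, \tag{1}
$$

where $X\subset\mathbb R^n$ and $\xi\in\mathbb R^d$. A scenario method replaces $z$ by

$$
z_K(x)=\sum_{k=1}^K w^k f(x,\xi^k) \tag{2}
$$

and returns a minimizer $\tilde x_K$. Write $z^*$ and $z_K^*$ for the two optimal values. We study the excess cost $z(\tilde x_K)-z^*$.

The Monte Carlo (MC) method uses independent samples and $w^k=1/K$. Its general guarantee has order $K^{-1/2}$ [1]. Faster rates are known under strong convexity [2], which holds for expected recourse functions under further conditions [3], but the constants then depend on the curvature of the particular problem. More is known for the one-dimensional newsvendor problem. Levi, Perakis and Uichanco [4] obtain improved bounds for log-concave demand, and Chen and Ma [5] show that every order between $1/2$ and $1$ occurs. Quasi-Monte Carlo (QMC) methods for (1) have been analysed through the smoothness of ANOVA terms [6].

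Our starting point is the paper of S. Chen [7]. It states a first order bound for the sparse grid method, with a constant that depends only on $d$ and the size of the dual solutions. It treats general distributions by inverse transformation. The argument requires log-barrier approximations of the recourse function to remain bounded in a mixed Sobolev space ([7], Theorem 2.2). This is not possible in general: by weak compactness the limit would belong to that space, and $|\xi_1-\xi_2|$ does not. The second derivatives tend to zero almost everywhere, but their mass collects on the kinks. We use no result of [7], but we take up its question. *For which distributions can first order be guaranteed from the size of the dual solutions, without further structure, and by which method?*

We answer this question, up to logarithms, for independent parameters and uniformly in their number. For a distribution function $F$, put $F^{-1}(u)=\inf\{t:F(t)\ge u\}$ and

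$$
\Lambda(s)=\frac1{1+e^{-s}},\qquad U=F^{-1}\circ\Lambda,\qquad \omega_F(\delta)=\sup_s\,[U(s+\delta)-U(s)]\in[0,\infty].
$$

Theorem 3.4 shows that, for fixed $n$ and unit Lipschitz constants, the best worst-case expected excess cost is

$$
\Psi_F(K)=K^{-1/2}\min\{1,\omega_F(K^{-1/2})\} \tag{3}
$$

up to powers of $\log K$. MC attains (3) without knowing $F$. Uniformly in $d$, no QMC rule, sparse grid or adaptive choice of scenarios improves on it by more than these logarithms, even when $F$ is known.

The upper bound rests on Theorem 2.1: if the cost difference of two decisions is noisy, then $z$ must be curved between them. The closest inequalities we know come from optimal transport. Delalande and Mérigot [8] prove one for densities bounded above and below on a compact convex set. In the version of Letrouit and Mérigot ([9], Theorem 2.1), the density must be comparable to a log-concave one, and the constant contains the diameter of the support and the comparison ratio. Letrouit and Manole [10] bound the variance of differences of convex functions under uniformly log-concave measures. Our inequality requires independence, but it needs no density and its constants do not depend on $d$. The modulus $\omega_F$ comes from the theory of dimension-free concentration [11,12]. Deriving fast rates from a variance bound is a standard idea in statistics [13].

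Section 2 constructs a mollifier and proves the variance inequality. Section 3 proves the upper and lower bounds, Section 4 treats several stages, and Section 5 concludes. The Appendix handles heavy tails in a given dimension.

## 2. Mollifier Function and Variance Inequality

We work under the following assumptions.

**A1:** $X\subset\mathbb R^n$ is compact and convex, with diameter at most $1$.

**A2:** $f:X\times\mathbb R^d\to\mathbb R$ is jointly convex, $M$-Lipschitz in $x$ and $L$-Lipschitz in $\xi$, in the Euclidean norms.

**A3:** $\xi_1,\dots,\xi_d$ are independent, with finite means and distribution functions $F_1,\dots,F_d$.

The diameter in A1 is a choice of units. For (1), suppose that $Q$ has full row rank and that the second stage value is finite on $X$ times the support of $\xi$. That value equals $\max_u u^T(b+B\xi+Tx)$, taken over the dual vertices $u$. This formula gives A2 with $L=\max_u|B^Tu|$. More generally, if $f$ has the properties in A2 only on $X\times\Xi$ with $\Xi$ convex, then $\inf_{\zeta\in\Xi}\{f(x,\zeta)+L|\xi-\zeta|\}$ extends it with the same properties. The matrix $B$ allows correlated right-hand sides.

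Put $\omega=\max_j\omega_{F_j}$. Splitting an interval into pieces gives

$$
\omega(a\delta)\le\lceil a\rceil\,\omega(\delta)\qquad(a>0). \tag{4}
$$

For a convex function $\varphi$, define the midpoint gap

$$
J_\varphi(x,x')=\varphi(x)+\varphi(x')-2\varphi\big(\tfrac{x+x'}2\big)\ge0 .
$$

From now on, $C$ and $c$ denote positive absolute constants whose values may change.

**The mollifier.** Fix $\delta>0$ with $0<\omega(\delta)<\infty$, and set

$$
h=\omega(\delta),\qquad \sigma=h/\delta .
$$

Let $s_1,\dots,s_d$ have the logistic density $p=\Lambda(1-\Lambda)$. Let $\eta_1,\dots,\eta_d$ have the density $k(t)=2\cos^2(\pi t)$ on $[-\frac12,\frac12]$. All these variables are independent. Put $r=s+\delta\eta$.

The distribution function of $r_j$ is $G(t)=\mathbb E\Lambda(t-\delta\eta_j)$. Jensen's inequality gives $0<G'\le G(1-G)$, so $\Lambda^{-1}\circ G$ is increasing and $1$-Lipschitz. Hence the nondecreasing maps $V_j=F_j^{-1}\circ G$ satisfy

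$$
V_j(t+\delta)-V_j(t)\le h,\qquad V_j(t+a)-V_j(t)\le h+\sigma a\quad(a\ge0). \tag{5}
$$

The vector $V(r)=(V_j(r_j))_j$ has the law of $\xi$, and we identify the two. For a function $\varphi$ of $\xi$, the mollifier function is

$$
\bar\varphi(s)=\mathbb E_\eta\,\varphi(V(s+\delta\eta)).
$$

**Lemma 2.1.** *Let $\varphi$ be convex and $L$-Lipschitz. For every $s$ and every real $\lambda$,*

$$
\mathbb E_\eta\exp\{\lambda[\varphi(V(s+\delta\eta))-\bar\varphi(s)]\}\le\exp(C\lambda^2L^2h^2). \tag{6}
$$

*Moreover, $\bar\varphi$ is continuously differentiable and $|\nabla\bar\varphi|\le CL\sigma$.*

*Proof.* For fixed $s$, the variables $V_j(s_j+\delta\eta_j)$ are independent, and each lies in an interval of length $h$. Talagrand's inequality ([14], Theorem 6.6) states that a convex $L$-Lipschitz function of such variables differs from its median by at least $t$ with probability at most $4\exp(-t^2/(4L^2h^2))$. This subgaussian bound gives (6), and it bounds the conditional variance by $CL^2h^2$.

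The kernel $k$ is $C^1$ with compact support, so $\bar\varphi$ is $C^1$. For a unit vector $a$,

$$
a\cdot\nabla\bar\varphi(s)=-\frac1\delta\,\mathbb E_\eta\Big[\big(\varphi(V(r))-\bar\varphi(s)\big)\sum_ja_j\frac{k'}{k}(\eta_j)\Big].
$$

The variables $(k'/k)(\eta_j)$ are independent, with mean zero and variance $4\pi^2$. The Cauchy–Schwarz inequality bounds the right side by $CLh/\delta$. □

Below, $\|\cdot\|$ is the $L_2$ norm for the law of $s$, with the Frobenius norm on matrices. For a vector field $v$ and a function $\phi$, put

$$
Dv=\sum_j\Big(\partial_jv_j+v_j\frac{p'}{p}(s_j)\Big),\qquad \mathcal L\phi=D\nabla\phi .
$$

The next lemma collects standard tools of the $L_2$ method; see [15,16].

**Lemma 2.2.** *The law of $s$ satisfies the Poincaré inequality $\operatorname{Var}\psi\le16\|\nabla\psi\|^2$. For $\phi\in C_c^\infty(\mathbb R^d)$,*

$$
\|\nabla\phi\|\le4\|\mathcal L\phi\|,\qquad\|\nabla^2\phi\|\le\|\mathcal L\phi\| .
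$$

*The functions $\mathcal L\phi$ are dense among the $L_2$ functions of mean zero.*

*Proof.* Since $p\ge\frac12\min\{\Lambda,1-\Lambda\}$, Cheeger's inequality gives the constant $16$ in one dimension. Poincaré inequalities tensorize. Integration by parts then gives

$$
\|\nabla\phi\|^2=-\mathbb E[(\phi-\mathbb E\phi)\mathcal L\phi]\le4\|\nabla\phi\|\,\|\mathcal L\phi\|.
$$

Since $p$ is log-concave, Bochner's identity gives

$$
\|\mathcal L\phi\|^2=\|\nabla^2\phi\|^2+\sum_j\mathbb E\big[(-\log p)''(s_j)(\partial_j\phi)^2\big]\ge\|\nabla^2\phi\|^2.
$$

Finally, suppose $\psi\in L_2$ is orthogonal to every $\mathcal L\phi$. By elliptic regularity, $\psi$ is smooth and $\mathcal L\psi=0$. Therefore $\|\nabla(\chi\psi)\|=\|\psi\nabla\chi\|$ for $\chi\in C_c^\infty$. Take cutoffs equal to $1$ on increasing balls, with $\sup|\nabla\chi|\to0$. It follows that $\psi$ is constant. □

We will displace $s$ by a vector field. The following lemma gives a second order expansion on average, although it assumes a bound on the first derivative only.

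**Lemma 2.3.** *Let $H\in C^1(\mathbb R^d)$ satisfy $|\nabla H|\le a$, and let $v$ be a smooth vector field with compact support. Then*

$$
\big|\mathbb E[H(s+v(s))-H(s)-\nabla H(s)\cdot v(s)]\big|\le aI,\qquad I=\mathbb E\big[\,|v|\,|Dv|+|(\nabla v)v|\,\big].
$$

*Proof.* Let $\Phi_t$ be the flow of $v$, and put

$$
m_t(s)=\exp\Big(-\int_0^t|Dv|(\Phi_{t'}s)\,dt'\Big).
$$

Write $p_d$ for the density of $s$. Liouville's formula gives

$$
p_d(\Phi_ts)\det\nabla\Phi_t(s)=p_d(s)\exp\int_0^tDv(\Phi_{t'}s)\,dt'\ \ge\ m_t(s)p_d(s).
$$

By a change of variables, there is a function $0\le\varrho_t\le1$ such that $\mathbb E[m_t\,\psi(\Phi_t)]=\mathbb E[\varrho_t\psi]$ for all bounded measurable $\psi$. Differentiating along the flow, we obtain, for almost every $t$,

$$
\frac d{dt}\mathbb E\big[m_t|v(\Phi_t)|\big]\ge-\mathbb E\big[\varrho_t(|v||Dv|+|(\nabla v)v|)\big]\ge-I .
$$

Thus $\mathbb E[(1-\varrho_t)|v|]\le tI$. Now consider

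$$
A(t)=\mathbb E\big[m_t\{H(\Phi_t+(1-t)v(\Phi_t))-H(\Phi_t)\}\big],\qquad 0\le t\le1.
$$

The expression in braces has absolute value at most $a(1-t)|v(\Phi_t)|$. The velocity of $\Phi_t+(1-t)v(\Phi_t)$ is $(1-t)((\nabla v)v)(\Phi_t)$. Hence

$$
\big|A'(t)+\mathbb E[\varrho_t\nabla H\cdot v]\big|\le(1-t)aI .
$$

Replacing $\varrho_t$ by $1$ costs at most $taI$, so $|A'(t)+\mathbb E[\nabla H\cdot v]|\le aI$. Integrate over $[0,1]$ and use $A(1)=0$. □

The map $V$ does not preserve midpoints, and its second differences need not be small pointwise. They are small on average when tested against a monotone function.

**Lemma 2.4.** *Let $u:\mathbb R^d\to\mathbb R^d$ be measurable with $|u|\le L$, and let each $u_j$ be nondecreasing in its $j$th argument. For a smooth field $v=v(s)$ with compact support, put*

$$
\Delta_j=V_j(r_j+v_j)+V_j(r_j-v_j)-2V_j(r_j).
$$

*Then*

$$
-\mathbb E\sum_ju_j(r)\Delta_j\le Lh\big(\|v\|+2\|\nabla v\|\big)+L\sigma\|v\|\big(\|v\|+4\|\nabla v\|\big).
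$$

*Proof.* Fix $\eta$ and all coordinates of $s$ except $s_j$. A prime denotes the derivative in $s_j$. Let $\mathcal V$ be a primitive of $V_j$, and put

$$
W=\mathcal V(r_j+v_j)+\mathcal V(r_j-v_j)-2\mathcal V(r_j)=\int_0^{|v_j|}[V_j(r_j+t)-V_j(r_j-t)]\,dt .
$$

By (5), $0\le W\le h|v_j|+\sigma v_j^2$. Almost everywhere,

$$
W'=\Delta_j+[V_j(r_j+v_j)-V_j(r_j-v_j)]\,v_j' .
$$

The jumps of $V_j$ cause no difficulty here, because a smooth function has derivative zero almost everywhere on the preimage of a countable set.

The function $R=h|v_j|+\sigma v_j^2-W$ is nonnegative, Lipschitz and compactly supported in $s_j$. By (5),

$$
|\Delta_j+R'|\le2(h+2\sigma|v_j|)\,|v_j'| .
$$

Since $u_j$ is nondecreasing, $\int u_j(Rp)'\,ds_j\le0$. Together with $|p'|\le p$, this gives $\int u_jR'p\,ds_j\le\int|u_j|Rp\,ds_j$. Therefore

$$
-\mathbb E[u_j\Delta_j]\le\mathbb E\Big[|u_j|\big(h|v_j|+\sigma v_j^2+2(h+2\sigma|v_j|)|\partial_jv_j|\big)\Big].
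$$

Sum over $j$, use $|u|\le L$, and apply the Cauchy–Schwarz inequality. □

**Theorem 2.1.** *Assume A1–A3, and let $h=\omega(\delta)\in(0,\infty)$ and $\sigma=h/\delta$. For $x,x'\in X$, put $g=f(x,\xi)-f(x',\xi)$ and $J=J_z(x,x')$. There is an absolute constant $C_0\ge1$ such that*

$$
\operatorname{Var}g\le C_0(L\sigma J+L^2h^2)
$$

*and*

$$
\log\mathbb E\,e^{\lambda(g-\mathbb Eg)}\le C_0\lambda^2(L\sigma J+L^2h^2)\qquad\text{for }|\lambda|\le\frac1{C_0L\sigma}. \tag{7}
$$

*Proof.* For $t\in[-1,1]$, let $f_t(\xi)=f(\frac{x+x'}2+t\frac{x-x'}2,\xi)$. Choose the subgradient of least norm of $(t,\xi)\mapsto f_t(\xi)$ at $(0,\xi)$, and let $u(\xi)$ be its $\xi$ component. Adding two subgradient inequalities gives

$$
f_1(\zeta)+f_{-1}(\zeta')\ge2f_0(\xi)+u(\xi)\cdot(\zeta+\zeta'-2\xi). \tag{8}
$$

Since $u(\xi)\in\partial f_0(\xi)$, the map $u$ is monotone and $|u|\le L$. Hence $u\circ V$ satisfies the hypotheses of Lemma 2.4.

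Take $\phi\in C_c^\infty$, and put $v=\nabla\phi(s)$ and $N=\|\mathcal L\phi\|$. Apply (8) with $\xi=V(r)$, $\zeta=V(r-v)$ and $\zeta'=V(r+v)$. Lemmas 2.2 and 2.4 give

$$
\mathbb E\bar f_1(s-v)+\mathbb E\bar f_{-1}(s+v)\ge2\mathbb Ef_0-6LhN-32L\sigma N^2 .
$$

The quantity $I$ of Lemma 2.3 is at most $8N^2$. By Lemmas 2.1 and 2.3, the left side is therefore at most

$$
\mathbb Ef_1+\mathbb Ef_{-1}-\mathbb E[\nabla\bar g\cdot\nabla\phi]+CL\sigma N^2 .
$$

Combining the two bounds and integrating by parts,

$$
-\mathbb E[\bar g\,\mathcal L\phi]\le J+6LhN+CL\sigma N^2 .
$$

Put $\psi=\bar g-\mathbb E\bar g$. If $\psi\ne0$, then for any $N>0$ Lemma 2.2 allows $-\mathcal L\phi$ to approach $N\psi/\|\psi\|$. Hence $\|\psi\|\le J/N+6Lh+CL\sigma N$. Optimizing in $N$,

$$
\|\psi\|^2\le C(L\sigma J+L^2h^2). \tag{9}
$$

Given $s$, the variance of $g$ is at most $CL^2h^2$ by Lemma 2.1. This proves the first claim.

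For (7) we use the familiar moment recursion for Poincaré inequalities. Let $b=4\sup|\nabla\psi|\le CL\sigma$ and $\mu_i=\mathbb E|\psi|^i$. Then $\mu_2\le b^2$. For $i\ge4$, the Poincaré inequality applied to $|\psi|^{i/2}$, together with $\mu_{i/2}^2\le\mu_2\mu_{i-2}$, gives

$$
\mu_i\le(1+i^2/4)\,b^2\mu_{i-2}.
$$

Also $\mu_3\le(\mu_2\mu_4)^{1/2}\le3b\mu_2$. By induction, $\mu_i\le\frac12i!\,b^{i-2}\mu_2$ for all integers $i\ge2$. Summing the exponential series gives $\mathbb Ee^{\lambda\psi}\le e^{\lambda^2\mu_2}$ whenever $|\lambda|b\le\frac12$.

By (6) for $f_1$ and $f_{-1}$ and the Cauchy–Schwarz inequality, $\mathbb E_\eta e^{\lambda(g-\bar g)}\le e^{C\lambda^2L^2h^2}$ for every $s$. These two bounds and (9) prove (7). □

## 3. Optimal Convergence Rate

We first consider MC with $K\ge2$ scenarios. For $\alpha\in(0,1)$ and $\theta\in(0,1]$, put

$$
\gamma=\sqrt{\frac{n\log(2K)+\log(1/\alpha)}K},\qquad \varepsilon(\theta)=5C_0L\gamma\,\omega(\gamma/\theta)+\frac{8M}{K^2}. \tag{10}
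$$

Let $e=z_K-z$. A constant error does not affect decisions, so we estimate differences of $e$.

**Theorem 3.1.** *Assume A1–A3 and fix $\theta\in(0,1]$. With probability at least $1-\alpha$,*

$$
|e(x)-e(x')|\le\theta J_z(x,x')+\varepsilon(\theta)\qquad\text{for all }x,x'\in X. \tag{11}
$$

*Proof.* Take $\delta=\gamma/\theta$. We may assume that $L>0$ and $0<h=\omega(\delta)<\infty$, since otherwise the claim is trivial. Put

$$
\lambda=\frac{\theta}{C_0L\sigma}=\frac{\gamma}{C_0Lh}.
$$

For a fixed pair, (7) and Markov's inequality give

$$
\mathbb P\{e(x)-e(x')>\theta J+5C_0Lh\gamma\}\le\exp\{-K(\lambda\theta J+5\gamma^2)+K(\lambda\theta J+\gamma^2/C_0)\}\le e^{-4K\gamma^2}.
$$

The set $X$ has a $K^{-2}$-net with at most $(1+2K^2)^n\le(2K)^{2n}$ points. The union bound over ordered pairs of net points gives a failure probability at most $\alpha$. Moving $x$ and $x'$ to the net changes each of $e(x)-e(x')$ and $J_z(x,x')$ by at most $4M/K^2$. □

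**Theorem 3.2.** *Assume A1–A3. With probability at least $1-\alpha$, every minimizer $\tilde x_K$ of the MC problem satisfies*

$$
z(\tilde x_K)-z^*\le C\Big(\gamma\min\{M,L\,\omega(\gamma)\}+\frac M{K^2}\Big). \tag{12}
$$

*Also, with probability at least $1-\alpha$, all $x\in X$ satisfy*

$$
\tfrac12(z(x)-z^*)-\varepsilon(\tfrac12)\ \le\ z_K(x)-z_K^*\ \le\ \tfrac32(z(x)-z^*)+2\varepsilon(\tfrac12). \tag{13}
$$

*Proof.* Let $x^*$ minimize $z$. The value of $z$ at a midpoint is at least $z^*$, so $J_z(x,x^*)\le z(x)-z^*$. By (11) with $\theta=\frac12$,

$$
\big|[z_K(x)-z_K(x^*)]-[z(x)-z^*]\big|\le\tfrac12(z(x)-z^*)+\varepsilon(\tfrac12).
$$

In particular $0\le z_K(x^*)-z_K^*\le\varepsilon(\frac12)$, and (13) follows. Taking $x=\tilde x_K$ and using (4) proves (12) when $L\omega(\gamma)\le M$.

Otherwise, apply Hoeffding's inequality on the same net, using $|f(x,\xi)-f(x',\xi)|\le M$. With probability at least $1-\alpha$, it gives $|e(x)-e(x')|\le3M\gamma+4M/K^2$ for all pairs. This proves the remaining case. □

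By (13), the same sample also estimates the optimality gap of every decision.

We turn to lower bounds. A *$K$-point method* knows $X$ and the law of $\xi$. It chooses $\xi^1,\dots,\xi^K\in\mathbb R^d$ in sequence, possibly at random and depending on earlier answers. For each point it is told the whole function $f(\cdot,\xi^k)$. It then returns some $\tilde x\in X$. This model includes (2) with arbitrary real weights, and thus MC, QMC, importance sampling and adaptive sparse grids.

For a distribution function $F$ with finite mean, define

$$
\mathcal E_K(F,n)=\sup_{d\ge1}\ \inf_{K\text{-point methods}}\ \sup_{(X,f)}\ \mathbb E[z(\tilde x)-z^*].
$$

The inner supremum is over problems satisfying A1–A3 with $L=M=1$ and $F_1=\dots=F_d=F$. Let $\mathcal E_K^{\det}$ be the same quantity for deterministic methods.

**Theorem 3.3.** *For every such $F$, every $n\ge1$ and every $K\ge2$,*

$$
\mathcal E_K(F,n)\ge\frac{c\,\Psi_F(K)}{(\log K)^{3/2}},\qquad \mathcal E_K^{\det}(F,n)\ge\frac{c\min\{1,\omega_F(1)\}}{(\log K)^{3/2}}.
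$$

*Both bounds already hold for linear problems (1) with complete recourse, one first stage variable and a second stage of unrestricted size.*

*Proof.* We reduce to detecting the bias of a coin, as is customary for oracle lower bounds [17]. The coin tosses are hidden behind kinks placed where $F$ has little mass. We may assume that $F$ is not a point mass, so that $\omega_F(\delta)>0$ for all $\delta>0$.

*Step 1: an interval of little mass.* Take $\beta=1/(100\sqrt K)$ for the first bound and $\beta=1$ for the second. Put

$$
m=100\log K,\qquad\delta=\frac{\beta}{16m},\qquad h=\tfrac12\min\{1,\omega_F(\delta)\}.
$$

Represent $\xi_j$ as $U(s_j)$, and choose $s_0$ with $U(s_0+\delta)-U(s_0)\ge h$. After replacing $\xi$ by $-\xi$ and $U(s)$ by $-U(-s)$ if necessary, we may assume $s_0\ge-\delta$.

Let $a=U(s_0)$ and $q=\mathbb P\{\xi_1>a\}$. Then $q\le1-\Lambda(s_0)\le\frac23$, and

$$
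\mathbb P\{\xi_1\ge a+h\}\ge1-\Lambda(s_0+\delta)\ge e^{-\delta}(1-\Lambda(s_0)).
$$

Thus $q>0$ and $\mathbb P\{a<\xi_1<a+h\}\le\delta q$.

*Step 2: the problems.* Let $d=\lceil m/q\rceil$, $X=[-\frac12,\frac12]$ and $A=h/(2\sqrt{3m})$. For $n>1$, regard $X$ as a segment in $\mathbb R^n$. Attach a sign $\chi_S=\pm1$ to every $S\subset\{1,\dots,d\}$ with $|S|\le3m$, and put

$$
\ell_S(\xi)=\frac1{\sqrt{3m}}\sum_{j\in S}\Big(\xi_j-a-\frac h2\Big),\qquad f(x,\xi)=\max_S\{\ell_S(\xi)+Ax\chi_S\}.
$$

Then A2 holds with $L=M=1$. The function $f$ is the value of the linear program $\min\{t:t\ge\ell_S(\xi)+Ax\chi_S\ \text{for all }S\}$, which has complete recourse.

Let $S(\xi)=\{j:\xi_j>a\}$. Let $\mathcal G$ be the event that $|S(\xi)|\le3m$ and that no $\xi_j$ lies in $(a,a+h)$. Since $m\le dq\le m+1$,

$$
\mathbb P(\mathcal G^c)\le e^{(e-1)dq-3m}+dq\delta\le e^{-m}+2m\delta\le\beta/4 .
$$

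Put $p_S=\mathbb P(\mathcal G\cap\{S(\xi)=S\})$. Since $\max\{q,1-q\}\le1-q/2$,

$$
\sum_Sp_S\ge\frac34,\qquad p_S\le e^{-dq/2}\le K^{-50}. \tag{14}
$$

On $\mathcal G$, the value $\ell_{S(\xi)}(\xi)$ exceeds every other $\ell_S(\xi)$ by at least $A$. There we have $f(x,\xi)-f(0,\xi)=Ax\chi_{S(\xi)}$. Off $\mathcal G$, this difference has absolute value at most $A|x|$. With $Z=\sum_Sp_S\chi_S$, we obtain

$$
|z(x)-z(0)-AxZ|\le A|x|\beta/4 .
$$

Comparing $\tilde x$ with the decision $-\kappa/2$ gives, for $\kappa=\pm1$,

$$
\kappa Z\ge\beta/2\ \text{ and }\ \kappa\tilde x\ge0\quad\Longrightarrow\quad z(\tilde x)-z^*\ge A\beta/8. \tag{15}
$$

*Step 3: the information in one scenario.* At any point $\xi$, order the sets $S$ by decreasing $\ell_S(\xi)$, breaking ties by a fixed rule. Read their signs in this order until both signs have appeared or the list ends. The signs read determine $f(\cdot,\xi)$, because only the first set of each sign matters in the maximum. Call a sign *fresh* when it is read for the first time.

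*Step 4: randomized methods.* Choose $\kappa=\pm1$ uniformly. Given $\kappa$, choose the signs independently with mean $\kappa\beta$. By (14) and Chebyshev's inequality,

$$
\mathbb P\{\kappa Z<\beta/2\}\le16K^{-50}/\beta^2<0.1 .
$$

Given $\kappa$, successive fresh signs are independent with mean $\kappa\beta$, so each value has probability at least $1/3$. A query ends at the latest when its fresh signs include both values. It therefore reads at most $4$ fresh signs on average. With probability at least $0.9$, all queries together read at most $40K$ of them.

Stop the method, with output $0$, if it needs more. The stopped method sees at most $40K$ tosses of a coin with mean $\kappa\beta$. The relative entropy per toss between the two cases is $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$. By Pinsker's inequality, the two laws of the output differ by at most $\beta\sqrt{60K}<0.1$ in total variation.

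Hence $\kappa\tilde x\ge0$ has probability at least $0.45$ for the stopped method, and at least $0.35$ for the original one. Both conditions in (15) then hold with probability at least $1/4$. So some fixed choice of signs has expected excess cost at least $A\beta/32$. By (4),

$$
h\ge c\min\{1,\omega_F(K^{-1/2})\}/m,
$$

which proves the first bound.

*Step 5: deterministic methods.* Let the fresh signs alternate. Then each query reads at most two of them. After the method returns $\tilde x$, choose $\kappa$ with $\kappa\tilde x\ge0$ and give all unread signs the value $\kappa$. This changes no answer. By (14), $\kappa Z\ge\frac34-4K^{-49}\ge\frac12$, so (15) gives an excess cost of at least $A/8$. By (4), $h\ge c\min\{1,\omega_F(1)\}/m$. □

We can now state the main result.

**Theorem 3.4.** *For every distribution function $F$ with finite mean, every $n\ge1$ and every $K\ge2$,*

$$
\frac{c\,\Psi_F(K)}{(\log K)^{3/2}}\ \le\ \mathcal E_K(F,n)\ \le\ C\big(n\log K\cdot\Psi_F(K)+K^{-2}\big).
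$$

*MC satisfies the upper bound in every dimension $d$. In particular, for fixed $n$, we have $\mathcal E_K(F,n)=O(K^{-1}\log^aK)$ for some $a$ if and only if $\omega_F(\delta)=O(\delta\log^{a'}(1/\delta))$ for some $a'$ as $\delta\to0$.*

*Proof.* The lower bound is Theorem 3.3. For the upper bound, apply (12) with $\alpha=K^{-2}$. On the exceptional event the excess cost is at most $1$. We have $1\le\gamma\sqrt K\le\sqrt{3n\log(2K)}$, so (4) gives

$$
\gamma\min\{1,\omega_F(\gamma)\}\le2K\gamma^2\,\Psi_F(K)\le Cn\log K\cdot\Psi_F(K).
$$

The last statement follows from the two bounds and the monotonicity of $\omega_F$. □

If $F$ is a point mass, then $\mathcal E_K=\Psi_F=0$. Otherwise (4) shows that $K\Psi_F(K)$ is bounded below. The term $K^{-2}$ is then negligible, and the order never exceeds one. In the following examples, the order is the exponent of $1/K$, with logarithms ignored.

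1. **Order one.** If $F$ has a density and $F(1-F)\le\sigma F'$ almost everywhere, then $\omega_F(\delta)\le\sigma\delta$. This covers log-concave densities, finite mixtures of normal laws, all gamma laws, and densities bounded below on an interval that is their support. The main term in (12) is at most $CL\sigma\,(n\log(2K)+\log(1/\alpha))/K$.

2. **Intermediate orders.** If the density is supported on $[-1,1]$ and comparable there to $|t|^\nu$ with $\nu\ge0$, then $\omega_F(\delta)\asymp\delta^{1/(\nu+1)}$ for $\delta\le1$. The order is $(\nu+2)/(2\nu+2)$. This is the newsvendor exponent of [5], now valid for the whole class A1–A3.

3. **Integer demand.** A gap in the support keeps $\omega_F$ bounded below, so the order is $1/2$. The bound (12) is more informative for finite $K$. For a log-concave law on the integers with largest atom $q$, monotonicity of the hazard rates shows that $U$ takes each of its values on an interval of length at least $q$. Thus $\omega_F(\delta)\le1+\delta/q$. For Poisson demand with mean $\nu\ge1$, the main term in (12) is at most $CL(\gamma+\sqrt\nu\,\gamma^2)$. The standard deviation of demand multiplies only the first order term.

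4. **Heavy tails.** If $\mathbb Ee^{t|\xi_1|}=\infty$ for all $t>0$, then $\omega_F\equiv\infty$, and the order uniformly in $d$ is $1/2$.

## 4. Multistage Problems

Consider stages $t=1,\dots,\tau$, with $x_0$ and $\xi_1$ fixed. In this section $\xi_t$ denotes the whole random vector of stage $t$. The vectors $\xi_2,\dots,\xi_\tau$ are independent, and each satisfies A3. Let $\omega$ be the largest modulus of their components.

Decisions $x_t$ lie in sets $X_t$ satisfying A1. They are constrained by $(x_{t-1},\xi_t,x_t)\in\mathcal C_t$, where $\mathcal C_t$ is closed and convex. We assume that a feasible $x_t$ exists for every $x_{t-1}\in X_{t-1}$ and every $\xi_t$ in the convex hull of its support. The stage costs $c_t(x_{t-1},\xi_t,x_t)$ are convex and Lipschitz.

Draw $K$ samples $\xi_t^k$ at each stage $t\ge2$, all independently. Put $\hat Q_{\tau+1}=0$ and

$$
\hat f_t(x,\xi)=\min_{y\in X_t:\ (x,\xi,y)\in\mathcal C_t}\{c_t(x,\xi,y)+\hat Q_{t+1}(y)\},\qquad \hat Q_t(x)=\frac1K\sum_k\hat f_t(x,\xi_t^k).
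$$

The functions $\hat f_t$ are jointly convex. We assume that they have the Lipschitz constants $M,L$ of A2 for every sample. For linear problems, Hoffman's error bound provides such constants independently of $K$, although they may depend on $\tau$. The *sample policy* chooses a measurable minimizer $\hat x_t$ in this recursion at the realized $(\hat x_{t-1},\xi_t)$.

**Theorem 4.1.** *Under these assumptions, define $\gamma$ by (10) with $\alpha/\tau$ in place of $\alpha$. With probability at least $1-\alpha$, the true expected cost of the sample policy exceeds the optimal value by at most*

$$
C\tau\big(L\gamma\,\omega(\tau\gamma)+M/K^2\big).
$$

*Proof.* Put $\bar Q_t(x)=\mathbb E\hat f_t(x,\xi_t)$, where the expectation is over $\xi_t$ only. Let $e_t=\hat Q_t-\bar Q_t$, $\theta=1/(2\tau)$ and $\varepsilon=\varepsilon(\theta)$. Apply Theorem 3.1 at each stage, conditionally on the samples of later stages. With probability at least $1-\alpha$,

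$$
|e_t(x)-e_t(x')|\le\theta J_{\bar Q_t}(x,x')+\varepsilon\qquad\text{for all }t\ge2\text{ and all }x,x'. \tag{16}
$$

Fix such a sample. If $\bar x$ is the midpoint of $x$ and $x'$, every convex function satisfies $J(x,\bar x)+J(\bar x,x')\le J(x,x')$. Applying (16) to these two pairs gives

$$
J_{\hat Q_t}\ge(1-\theta)J_{\bar Q_t}-2\varepsilon. \tag{17}
$$

Let $(x_t)$ be any feasible nonanticipative policy. Put

$$
a_t=\mathbb E\big[c_t(x_{t-1},\xi_t,x_t)+\hat Q_{t+1}(x_t)-\hat f_t(x_{t-1},\xi_t)\big]\ge0,\qquad A=\sum_ta_t .
$$

The usual telescoping identity of dynamic programming shows that its expected cost is

$$
\hat f_1(x_0,\xi_1)+A-\sum_{t\ge2}\mathbb E\,e_t(x_{t-1}).
$$

The same formula holds for the sample policy, with $0$ in place of $A$. Put $j_1=0$ and $j_t=\mathbb EJ_{\bar Q_t}(x_{t-1},\hat x_{t-1})$ for $t\ge2$. By (16), the cost of the sample policy exceeds that of $(x_t)$ by at most

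$$
-A+\theta\sum_tj_t+\tau\varepsilon. \tag{18}
$$

The midpoint of $x_t$ and $\hat x_t$ is feasible at the midpoint of $x_{t-1}$ and $\hat x_{t-1}$. Inserting it into the definition of $\hat f_t$ and using the convexity of $c_t$ gives

$$
\mathbb EJ_{\hat Q_{t+1}}(x_t,\hat x_t)\le j_t+a_t .
$$

By (17), $(1-\theta)j_{t+1}\le j_t+a_t+2\varepsilon$ for $t<\tau$. Since $(1-\theta)^\tau\ge\frac12$, every $j_t$ is at most $2(A+2\tau\varepsilon)$. Hence (18) is at most $3\tau\varepsilon$. Take the infimum over policies and use (4). □

## 5. Conclusions

For independent right-hand side parameters with a common law, the modulus of continuity of the inverse distribution function, in the logistic scale, determines the best order of the excess cost uniformly in the dimension. Monte Carlo attains that order. It is one for many of the usual continuous laws, regardless of the kinks of the recourse function. Among $K$-point methods, randomization is necessary for any positive order.

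The results concern decisions, not estimates of the optimal value. They do not exclude faster methods in a fixed dimension, or methods that use the matrices of the problem directly. Random costs and random technology matrices generally violate A2. The exact power of the logarithm and the sharp dependence on $n$ and $\tau$ remain open.

## Appendix A. Truncation of Heavy Tails

The lower bound for heavy tails may need a very large dimension. For a given $d$, only a bounded range of $s$ matters.

Put $S=\log(2dK^2/\alpha)$ and $U_j=F_j^{-1}\circ\Lambda$. Replace $\xi_j=U_j(s_j)$ by $U_j(\max\{-S,\min\{s_j,S\}\})$, and let $\omega_S$ be the largest modulus of these truncated laws.

One scenario is changed with probability at most $2de^{-S}=\alpha/K^2$. Hence all $K$ scenarios are unchanged with probability at least $1-\alpha$, and each difference $z(x)-z(x')$ changes by at most $2M\alpha/K^2$. Applying Theorem 3.2 to the truncated problem shows that, under A1–A3, the original MC solution satisfies

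$$
z(\tilde x_K)-z^*\le C\big(L\gamma\,\omega_S(\gamma)+M/K^2\big)
$$

with probability at least $1-2\alpha$.

For standard lognormal components, $\log U_j$ is Lipschitz with an absolute constant, and it is at most $\sqrt{2S}$ on $[-S,S]$. Thus $\omega_S(\delta)\le Ce^{\sqrt{2S}}\delta$. For fixed $n$, $L$, $M$ and $\alpha$, the excess cost is therefore at most $K^{-1+o(1)}$ whenever $d$ grows at most polynomially in $K$.
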